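\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\vars}{\mathit{vars}}

\title{Domain-Liftability of 2-Variable Markov Logic Networks with Function and Cardinality Constraints by Polynomial Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Ku\v{z}elka (2020) that, for a fixed 2-variable Markov logic network with cardinality and function constraints, the probability of a fixed 2-variable query can be computed in time polynomial in the domain size. We write a possible world as a matrix that can be checked row by row, and we count such matrices by repeating two substitutions in a polynomial. The proof uses no earlier liftability result, and it also covers counting quantifiers with fixed thresholds.
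\end{abstract}

\section{Introduction}

A Markov logic network (MLN, \citealp{Richardson2006}) describes a distribution over relational structures by a list of weighted formulas. A class of MLNs is {\em domain-liftable} if, once the formulas are fixed, inference takes time polynomial in the number of domain elements. MLNs with two variables per formula are domain-liftable \citep{vdb2011,vdb2014}. \citet{kuusisto2018} showed that one relation may in addition be required to be a function, and \citet{kuzelka2020} allowed any fixed number of {\em function} and {\em cardinality} constraints. This last theorem is our subject.

The proofs known to us are of two kinds. The first kind is a chain of reductions. The MLN becomes a weighted first-order model counting (WFOMC) problem, function constraints become existential and cardinality constraints, and cardinality constraints are removed by Fourier inversion \citep{kuzelka2020} or interpolation \citep{kuzelka2021}. The sentence is then normalized and Skolemized with negative weights \citep{vdb2014}, and what remains is summed over 1-types \citep{beame2015}. \citet{malhotra2022} obtain a closed formula along similar lines. The second kind is a dynamic program over histograms of 1-types with witness counters \citep{sun2026,zou2026}. It treats functions directly, but it starts from a WFOMC problem in a normal form, which has to be reached by separate reductions. For instance, \citet{zou2026} reduce to a normal form, summarize a partial model by a pivot element and two histograms of residual requirements, and prove that this summary determines the total weight of the valid completions.

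In this paper we prove the theorem from scratch with two short lemmas. Lemma~\ref{lemma:rows} identifies possible worlds with matrices in which every row passes the same test. It applies to the formulas as they stand, so we need no translation to WFOMC, no normal form and no Skolemization. Lemma~\ref{lemma:step} computes a generating polynomial of {\em all} matrices, and the test is applied only at the very end. New entries can therefore be chosen freely, and adding a domain element is just the distributive law. There are no compatibility conditions or residual requirements to maintain, and exchangeability of the elements needs no argument because the variables commute. Cardinality and function constraints then merely select coefficients.

Several ingredients are borrowed. Labelling tuples by the subformulas they satisfy is the idea behind Scott's normal form \citep[see][]{gradel1997}. Adding one element at a time is domain recursion \citep{vdb2011,toth2023}. Bounded witness counters were used for sampling by \citet{wang2024} and for counting by \citet{sun2026}, whose algorithm is the closest relative of our recurrence. Reading cardinalities off a polynomial is standard \citep{kuzelka2021,wang2026}, and acting on a generating polynomial by substitutions is in the spirit of the umbral transfer-matrix method \citep{zeilberger2000}. What we add is the row-by-row encoding and the two-line recurrence that it makes possible. We claim a simpler proof, not a new liftable class or a faster algorithm.

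\section{Background}

\subsection{First-Order Logic}

We fix a finite set $\mathcal{R}$ of predicates of arbitrary arities. The {\em domain} $\Delta$ is a set of $n \geq 1$ constants. An {\em atom} is a predicate from $\mathcal{R}$ applied to variables and constants. A {\em possible world} is a set of ground atoms, and $\Omega$ is the set of all possible worlds on $\Delta$.

A {\em 2-variable formula} is built from atoms and equalities using only the variables $x$ and $y$, the connectives $\neg$ and $\wedge$, and the quantifiers $\exists_{\geq k}$ (``there are at least $k$'') for integers $k \geq 0$. The other connectives and the quantifiers $\exists$ and $\forall$ are the usual abbreviations, so ordinary first-order formulas with two variables are a special case. We identify $y=x$ with $x=y$, and we read $x=x$ as $\exists y : x=y$ and $y=y$ as $\exists x : x=y$.

We write $\varphi(a,b)$ for $\varphi$ with $a$ and $b$ substituted for the free occurrences of $x$ and $y$. The set of free variables of $\varphi$ is $\vars(\varphi)$, and $N(\varphi,\omega)$ is the number of assignments to them that satisfy $\varphi$ in $\omega$. For a sentence this number is $0$ or $1$. For a list $\Psi = (\beta_1,\dots,\beta_\ell)$ we put $\mathbf{N}(\Psi,\omega) = (N(\beta_1,\omega),\dots,N(\beta_\ell,\omega))$.

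\subsection{Markov Logic Networks}

A {\em 2-variable MLN} is a set $\Phi = \{(\alpha_1,w_1),\dots,(\alpha_m,w_m)\}$ of 2-variable formulas with weights $w_j \in \mathbb{R} \cup \{+\infty\}$. It gives a world $\omega$ probability proportional to
$$\prod_{j=1}^m h_j(N(\alpha_j,\omega)).$$
Here $h_j(u) = (e^{w_j})^u$ if $w_j$ is finite. If $w_j = +\infty$, then $h_j(u)$ is $1$ when $u$ is maximal and $0$ otherwise.\footnote{``Maximal'' may mean $n^{|\vars(\alpha_j)|}$ or the largest value of $N(\alpha_j,\omega)$ over $\Omega$. The proof covers both readings, since the second value can be read off the world counts computed in Proposition~\ref{prop:counts}.}

\subsection{Domain-Lifted Inference}\label{sec:cost}

Throughout, the predicates and formulas are fixed, including their constants and the thresholds $k$, and running time is measured in terms of $n$. Section~\ref{sec:counts} works with integers and counts bit operations. Sections~\ref{sec:card} and~\ref{sec:func} also involve arbitrary real numbers $e^{w_j}$ and an arbitrary function $g$. There, an arithmetic operation on reals or an evaluation of $g$ counts as one step. When the $e^{w_j}$ are rational and $g$ can be evaluated in time polynomial in $n$, the bounds hold for bit operations too.

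\section{World Counts and Their Generating Polynomial}\label{sec:counts}

In this section we solve a counting problem that has neither weights nor constraints. All the work of the paper is done here.

\begin{definition}[World Count]
For a list of formulas $\Psi = (\beta_1,\dots,\beta_\ell)$ and a vector $\mathbf{v} \in \mathbb{N}^\ell$, the world count is
$$W_\Psi(\mathbf{v}) = |\{\omega \in \Omega : \mathbf{N}(\Psi,\omega) = \mathbf{v}\}|.$$
\end{definition}

Fix a list $\Psi$ of 2-variable formulas. We assume for now that no constants occur in them and that $\Delta = \{1,\dots,n\}$. Constants are handled at the end of the section.

\subsection{Worlds as Tables}

Let $\varphi^*$ be $\varphi$ with $x$ and $y$ exchanged everywhere, bound occurrences included, so that $\varphi^*(b,a)$ is equivalent to $\varphi(a,b)$. Let $\mathcal{S}$ consist of $x=y$ and all subformulas of the formulas $\beta_j$ and $\beta_j^*$. A {\em letter} is a subset $s \subseteq \mathcal{S}$, and we put $s^* = \{\varphi^* : \varphi \in s\}$. A {\em table} of size $n$ is an $n \times n$ matrix $T$ of letters such that $T_{ba} = T_{ab}^*$ for all $a,b$, and $x=y$ belongs to exactly the diagonal entries. Every world $\omega$ has its table
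$$T^\omega_{ab} = \{\varphi \in \mathcal{S} : \omega \models \varphi(a,b)\}.$$

We call a row {\em correct} if each of its entries $s$ satisfies the following, for all formulas of $\mathcal{S}$ of the shapes shown:
\begin{itemize}
\item[(a)] $\neg\varphi \in s$ iff $\varphi \notin s$, and $\varphi \wedge \psi \in s$ iff $\varphi,\psi \in s$;
\item[(b)] $(\exists_{\geq k}\, y : \varphi) \in s$ iff at least $k$ entries of the row contain $\varphi$;
\item[(c)] an atom in $s$ that does not contain $y$ belongs to every entry of the row;
\item[(d)] if $(x=y) \in s$, then two atoms with the same predicate are both in $s$ or both outside $s$.
\end{itemize}
Let $\nu$ be the number of ground atoms that are not instances of any atom in $\mathcal{S}$.

\begin{lemma}\label{lemma:rows}
A table is the table of exactly $2^\nu$ worlds if all its rows are correct, and of no world otherwise.
\end{lemma}
\begin{proof}
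The rows of $T^\omega$ are correct by the definition of $\models$. Conversely, let all rows of $T$ be correct. For each atom $\theta \in \mathcal{S}$ and all $a,b$, declare $\theta(a,b)$ true if $\theta \in T_{ab}$ and false otherwise.

These declarations never conflict. A ground atom with two distinct elements arises only as $\theta(a,b)$ and as $\theta^*(b,a)$, and the two agree because $T_{ba} = T_{ab}^*$. Otherwise $\theta(a,b) = r(c,\dots,c)$, where we take $c=1$ if $r$ is nullary. Either $b = c$ or $\theta$ does not contain $y$, so by (c) we have $\theta \in T_{ab}$ iff $\theta \in T_{ac}$. The same argument for $\theta^*$ and $T_{ca}$ gives $\theta \in T_{ac}$ iff $\theta \in T_{cc}$. By (d), this depends only on $r$ and $c$.

So exactly $2^\nu$ worlds agree with the declarations, and no other world can have the table $T$. For each such $\omega$, induction on the length of $\varphi \in \mathcal{S}$ shows that $\varphi \in T_{ab}$ iff $\omega \models \varphi(a,b)$. For atoms and $x=y$ this holds by construction, for connectives by (a), and for a quantifier on $y$ by (b). For a quantifier on $x$, apply the preceding case to $\varphi^*$ and $T_{ba}$.
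\end{proof}

\subsection{Counting Tables}

We now treat the letters as commuting variables and record row $a$ of $T$ as the monomial $\rho_a = \prod_b T_{ab}$. Let $K \geq 1$ be an upper bound on the thresholds $k$ in $\mathcal{S}$. For each monomial $\mu$ in the letters we introduce a variable $X_\mu$, with the convention that {\em exponents above $K$ in a subscript are lowered to $K$}. There are then only finitely many such variables, and $X_{\mu s}$ is determined by $X_\mu$ and $s$. Moreover, $X_{\rho_a}$ determines whether row $a$ is correct, because (a)--(d) never count beyond $K$.

With one more variable $z_s$ for each letter $s$, we define
$$F_n = \sum_{T} \; \prod_{a,b} z_{T_{ab}} \prod_{a} X_{\rho_a},$$
where the sum is over {\em all} tables of size $n$, whether or not their rows are correct. In particular $F_0 = 1$. Let $O = \{s : (x=y) \notin s\}$ and $D = \{s : (x=y) \in s,\ s = s^*\}$ be the sets of letters allowed off and on the diagonal.

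\begin{lemma}\label{lemma:step}
The following two steps turn $F_n$ into $F_{n+1}$.
\begin{enumerate}
\item Simultaneously replace each variable $X_\mu$ by $\sum_{s \in O} z_s z_{s^*} X_{\mu s} \cdot s^*$, and expand.
\item In each term, replace the product $\mu$ of those factors that are letters (possibly $\mu = 1$) by $\sum_{d \in D} z_d X_{\mu d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every table of size $n+1$ can be written in exactly one way as
$$
\left(\begin{array}{ccc|c}
 & & & s_1 \\
 & T & & \vdots \\
 & & & s_n \\ \hline
s_1^* & \cdots & s_n^* & d
\end{array}\right),
$$
where $T$ is a table of size $n$ and $s_1,\dots,s_n \in O$ and $d \in D$ are arbitrary. The two steps turn the term of $T$ into
$$\prod_{a,b} z_{T_{ab}} \sum_{s_1,\dots,s_n \in O} \; \sum_{d \in D} \Big( \prod_{a} z_{s_a} z_{s_a^*} X_{\rho_a s_a} \Big) \, z_d \, X_{s_1^* \cdots s_n^* d},$$
which is the sum of the terms of all these extensions of $T$. Both steps are linear, so summing over $T$ proves the lemma.
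\end{proof}

\subsection{Computing World Counts}

It remains to discard the tables with an incorrect row. In $F_n$, set $X_\mu = 1$ if $\mu$ records a correct row and $X_\mu = 0$ otherwise, and set $z_s = \prod_{j : \beta_j \in s} t_j$ for new variables $t_1,\dots,t_\ell$. The formula $\beta_j$ lies in exactly $n^{2-|\vars(\beta_j)|} N(\beta_j,\omega)$ entries of $T^\omega$. Hence, by Lemma~\ref{lemma:rows}, $2^\nu F_n$ becomes
\begin{equation}\label{eq:gf}
\sum_{\mathbf{v}} W_\Psi(\mathbf{v}) \prod_{j=1}^{\ell} t_j^{\,n^{2-|\vars(\beta_j)|}\, v_j}.
\end{equation}
The coefficients of this polynomial are the world counts, which gives the next proposition.

\begin{proposition}\label{prop:counts}
Let $\Psi$ be a fixed list of $\ell$ 2-variable formulas, possibly with constants. Then all the numbers $W_\Psi(\mathbf{v})$, $\mathbf{v} \in \{0,\dots,n^2\}^\ell$, can be computed with a number of bit operations polynomial in $n$.
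\end{proposition}
\begin{proof}
Suppose first that there are no constants. We compute $F_1,\dots,F_n$ by Lemma~\ref{lemma:step}. Expanding a term in step~1 takes at most $n$ multiplications by fixed polynomials, and we collect like terms after each. Every polynomial that occurs has degree $O(n^2)$ in a fixed set of variables, and so has polynomially many terms. Its coefficients are natural numbers bounded by the number of tables of size $n$, which is $2^{O(n^2)}$. The computation therefore takes polynomial time. We find $\nu$ by listing the ground atoms and read the answer from~(\ref{eq:gf}).

Now let $C$ be the set of constants in $\Psi$ and let $\Delta' = \Delta \setminus C$. We may assume $\Delta' \neq \emptyset$, since otherwise $n$ is bounded. Regard each way of filling zero or more arguments of a predicate with elements of $C$ as a new predicate of the remaining arguments. Worlds on $\Delta$ are then the same thing as worlds on $\Delta'$ over the new predicates. A formula whose free variables range over $\Delta'$ is translated to this language, from the outside in, by
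$$\exists_{\geq k}\, y : \varphi \quad \longmapsto \quad \bigvee_{B \subseteq C,\ |B| \leq k} \Big( \big(\exists_{\geq k - |B|}\, y \in \Delta' : \varphi\big) \wedge \bigwedge_{c \in B} \varphi[y/c] \Big)$$
and by $(y=c) \mapsto \neg(y=y)$ for $c \in C$, and likewise for $x$. An equality of two constants becomes a true or a false sentence. Finally, $N(\beta_j,\omega)$ is a sum of at most $(|C|+1)^2$ counts over $\Delta'$, one for each way of substituting elements of $C$ for zero or more free variables of $\beta_j$. We apply the constant-free case to the list of translations of all these formulas, and add up the world counts that give the same vector $\mathbf{v}$.
\end{proof}

\section{MLNs with Cardinality Constraints}\label{sec:card}

Following \citet{kuzelka2020}, a {\em cardinality constraint} $(\Psi,g)$ is given by a list $\Psi$ of $\ell$ formulas and a function $g : \mathbb{N}^\ell \to \{0,1\}$, which may depend on $n$. Under this constraint, the MLN $\Phi$ defines the distribution
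$$p(\omega) = \frac{1}{Z}\, g(\mathbf{N}(\Psi,\omega)) \prod_{j=1}^m h_j(N(\alpha_j,\omega)),$$
provided that the normalizing constant $Z$ is not zero.

Let $\gamma$ be a query sentence, and let $\Lambda$ be the list consisting of $\alpha_1,\dots,\alpha_m$, the formulas of $\Psi$, and $\gamma$. Both $p(\omega)$ and the truth value of $\gamma$ depend only on $\mathbf{N}(\Lambda,\omega)$. Grouping the worlds by this vector gives
\begin{equation}\label{eq:marginal}
P[\gamma] = \frac{Z_1}{Z_0 + Z_1}, \qquad \text{where} \quad Z_q = \sum_{\mathbf{u},\mathbf{v}} W_\Lambda(\mathbf{u},\mathbf{v},q) \, g(\mathbf{v}) \prod_{j=1}^m h_j(u_j)
\end{equation}
and the sum is over $\mathbf{u} \in \{0,\dots,n^2\}^m$ and $\mathbf{v} \in \{0,\dots,n^2\}^\ell$.

\begin{proposition}\label{prop:cardinality}
Fix a 2-variable MLN $\Phi$, a cardinality constraint $(\Psi,g)$ on 2-variable formulas, and a 2-variable sentence $\gamma$. Whenever the constrained distribution is defined, the probability of $\gamma$ can be computed in time polynomial in $|\Delta|$, in the sense of Section~\ref{sec:cost}.
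\end{proposition}
\begin{proof}
Proposition~\ref{prop:counts} supplies the numbers $W_\Lambda$, and the sums in~(\ref{eq:marginal}) have polynomially many terms. If the $e^{w_j}$ are rational, then all terms have a common denominator of $O(n^2)$ bits, which gives the bound on bit operations.
\end{proof}

\section{MLNs with Function Constraints}\label{sec:func}

For a binary predicate $R$, the {\em function constraint} $\textit{Func}(R)$ gives probability zero to every world in which $R$ is not the graph of a function from $\Delta$ to $\Delta$. The remaining probabilities are renormalized. This constraint needs no reduction, since it is already a 2-variable sentence in our sense:
$$\forall x : \big( (\exists_{\geq 1}\, y : R(x,y)) \wedge \neg (\exists_{\geq 2}\, y : R(x,y)) \big).$$
We arrive at the main theorem, which contains Propositions~2 and~3 of \citet{kuzelka2020}.

\begin{proposition}\label{prop:function}
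Fix $\Phi$, $(\Psi,g)$ and $\gamma$ as in Proposition~\ref{prop:cardinality}, and fix any number of function constraints. Whenever $\Phi$ with the cardinality and function constraints defines a distribution, the probability of $\gamma$ under it can be computed in time polynomial in $|\Delta|$, in the sense of Section~\ref{sec:cost}.
\end{proposition}
\begin{proof}
Append the conjunction of the function constraints to $\Psi$, let $g$ additionally require the count of this sentence to be $1$, and apply Proposition~\ref{prop:cardinality}.
\end{proof}

We finish by running the recurrence by hand on the example of \citet{kuzelka2020}.

\begin{example}
We count functions $f : \Delta \to \Delta$ by their number of fixed points. Take $\mathcal{S} = \{x=y,\ f(x,y),\ f(y,x)\}$ and $K=2$, so that tables are just binary relations $f$. Only the occurrences of $f(x,y)$ in a row matter. Accordingly, write $\lambda$ for a letter that contains $f(x,y)$ and $1$ for any other letter, and put $X_1 = A$, $X_\lambda = B$ and $X_{\lambda^2} = 0$. The last choice drops rows with two or more values, and such rows remain so as the table grows. To mark fixed points, let $z_s = t$ for the diagonal letter containing $f(x,y)$, and $z_s = 1$ otherwise.

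Step~1 of Lemma~\ref{lemma:step} sends $A$ to $(A+B)(1+\lambda)$ and $B$ to $B(1+\lambda)$, so it sends $F_n(A,B)$ to $(1+\lambda)^n F_n(A+B,B)$. Step~2 sends $\lambda^0$ to $A + tB$, $\lambda^1$ to $B$, and higher powers to $0$. Hence
$$F_{n+1}(A,B) = \big(A + (t+n)B\big) \, F_n(A+B,B),$$
and by induction $F_n = (A + (t+n-1)B)^n$. Setting $A=0$ and $B=1$ keeps exactly the functions and leaves $(t+n-1)^n$. A uniformly random function therefore has $k$ fixed points with probability $\binom{n}{k}(n-1)^{n-k}/n^n$, as a direct count confirms.
\end{example}

\section{Conclusions}

Domain-liftability of 2-variable MLNs with cardinality and function constraints follows from two facts. Truth of 2-variable formulas can be checked one row at a time, and adding a row and a column acts on a generating polynomial by substitution. Quantifiers and function constraints are handled by the same condition (b), and the weights enter only in the last formula. The price of this uniformity is the exponent of the running time. It grows with the number of variables $X_\mu$, which is doubly exponential in $|\mathcal{S}|$, so for actual computation an algorithm such as that of \citet{sun2026} should be preferred.

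\begin{thebibliography}{99}

\bibitem[Beame et~al.(2015)]{beame2015}
P.~Beame, G.~Van~den Broeck, E.~Gribkoff, and D.~Suciu.
Symmetric weighted first-order model counting.
In {\em PODS}, 2015.

\bibitem[Gr\"adel et~al.(1997)]{gradel1997}
E.~Gr\"adel, P.~G. Kolaitis, and M.~Y. Vardi.
On the decision problem for two-variable first-order logic.
{\em Bulletin of Symbolic Logic}, 3(1):53--69, 1997.

\bibitem[Kuusisto and Lutz(2018)]{kuusisto2018}
A.~Kuusisto and C.~Lutz.
Weighted model counting beyond two-variable logic.
In {\em LICS}, 2018.

\bibitem[Ku\v{z}elka(2020)]{kuzelka2020}
O.~Ku\v{z}elka.
Lifted inference in 2-variable Markov logic networks with function and cardinality constraints using discrete Fourier transform.
arXiv:2006.03432, 2020.

\bibitem[Ku\v{z}elka(2021)]{kuzelka2021}
O.~Ku\v{z}elka.
Weighted first-order model counting in the two-variable fragment with counting quantifiers.
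{\em Journal of Artificial Intelligence Research}, 70:1281--1307, 2021.

\bibitem[Malhotra and Serafini(2022)]{malhotra2022}
S.~Malhotra and L.~Serafini.
Weighted model counting in FO$^2$ with cardinality constraints and counting quantifiers: A closed form formula.
In {\em AAAI}, 2022.

\bibitem[Richardson and Domingos(2006)]{Richardson2006}
M.~Richardson and P.~Domingos.
Markov logic networks.
{\em Machine Learning}, 62:107--136, 2006.

\bibitem[Sun et~al.(2026)]{sun2026}
S.~Sun, A.~Klipfel, O.~Ku\v{z}elka, Y.~Wang, and Y.~Chang.
A fast model counting algorithm for two-variable logic with counting and modulo counting quantifiers.
arXiv:2605.03391, 2026.

\bibitem[T\'oth and Ku\v{z}elka(2023)]{toth2023}
J.~T\'oth and O.~Ku\v{z}elka.
Lifted inference with linear order axiom.
In {\em AAAI}, 2023.

\bibitem[Van~den Broeck(2011)]{vdb2011}
G.~Van~den Broeck.
On the completeness of first-order knowledge compilation for lifted probabilistic inference.
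In {\em NIPS}, 2011.

\bibitem[Van~den Broeck et~al.(2014)]{vdb2014}
G.~Van~den Broeck, W.~Meert, and A.~Darwiche.
Skolemization for weighted first-order model counting.
In {\em KR}, 2014.

\bibitem[Wang et~al.(2024)]{wang2024}
Y.~Wang, J.~Pu, Y.~Wang, and O.~Ku\v{z}elka.
Lifted algorithms for symmetric weighted first-order model sampling.
{\em Artificial Intelligence}, 2024. arXiv:2308.08828.

\bibitem[Wang et~al.(2026)]{wang2026}
Y.~Wang, J.~Pu, Y.~Zhou, Y.~Wang, and O.~Ku\v{z}elka.
Solving combinatorial counting problems with weighted first-order model counting.
arXiv:2605.24845, 2026.

\bibitem[Zeilberger(2000)]{zeilberger2000}
D.~Zeilberger.
The umbral transfer-matrix method. I. Foundations.
{\em Journal of Combinatorial Theory, Series A}, 91:451--463, 2000.

\bibitem[Zou et~al.(2026)]{zou2026}
K.~Zou, V.~K\r{u}la, Y.~Wang, Y.~Wang, Y.~Chang, and O.~Ku\v{z}elka.
Practical lifted sampling for two-variable logic with counting quantifiers.
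arXiv:2612.16091, 2026.

\end{thebibliography}

\end{document}
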